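# An exponential gap between the geminate directions of prediction-correction methods for monotone bang-bang problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A projection and contraction method can be corrected along two directions, only one of which must vanish at the solution. We prove that this choice can change the iteration count exponentially. We consider monotone variational inequalities on a box in $\mathbb R^n$ or $L^2$. The mapping is $L$-Lipschitz from the mean absolute norm to the maximum norm, and the solution is bang-bang with margin $\sigma\le L$. Along the non-vanishing direction, backtracking with growing steps reaches mean square error $\varepsilon$ in $O((L/\sigma)^3\log(1/\varepsilon))$ iterations, in any dimension. Along the vanishing direction, every choice of steps certified by the contraction inequality needs $\Omega(\varepsilon^{-1/2})$ iterations in the worst case. An entropic variant lowers the upper bound to $O((L/\sigma)\log(1/\varepsilon))$. It also converges linearly for convex programs of this type with linear constraints, given a lower bound on the quadratic growth of the dual gap.

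**KEYWORDS:** projection and contraction method, linear convergence, mesh independence, lower bound

**MSC2010:** 90C25 90C33 49J30

## INTRODUCTION

Let $(\Omega,\pi)$ be a probability space, $\mathscr X=\{x\in L^2(\pi):0\le x\le1\}$, and let $\theta$ be a differentiable convex function on $\mathscr X$. We study the program

$$\min\{\theta(x)\mid Ax=b\ (\text{or}\ \ge b),\ x\in\mathscr X\},\tag{1}$$

where $b\in\mathbb R^m$. We also study the variational inequality of finding $x^*\in\mathscr X$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in\mathscr X,\tag{2}$$

where $f$ is monotone and need not be a gradient. The uniform measure on $\{1,\dots,n\}$ gives problems on $[0,1]^n$. Such problems arise in optimal control, in differential games and in equilibrium models with many agents. Their solutions are often *bang-bang*: almost all coordinates lie at a bound.

For (2), the projection and contraction methods of He and his coauthors [1–3] compute a predictor and two geminate directions,

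$$\tilde x=P_{\mathscr X}[x-\beta f(x)],\qquad d_1=\frac{x-\tilde x}{\beta}-f(x)+f(\tilde x),\qquad d_2=f(\tilde x).\tag{3}$$

They move to $x-td_1$ or to $P_{\mathscr X}[x-td_2]$, with the common step length

$$t=\gamma\langle d_1,x-\tilde x\rangle/\|d_1\|^2,\qquad 0\le\gamma\le2.\tag{4}$$

The guaranteed one-step progress is at least as large for $d_2$ as for $d_1$ [2], and both methods have an $O(1/k)$ ergodic rate [3]. Bing, Sui and Sun [4] carried $d_2$ over to the primal-dual hybrid gradient (PDHG) method for linearly constrained programs. They suggested that $d_2$ performs better because it does not tend to zero. Their theorem gives convergence, and leaves open how much this property can gain.

The usual proofs of linear convergence rest on error bounds or on identification of the active constraints [5–8]. For bang-bang problems their constants deteriorate as $n$ grows. In the limit, gradient projection with bounded steps has mean square error of order $1/k$ [9], and so does the method of Ref. 4 (Example 1).

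The conditional gradient method does converge linearly on bang-bang minimization problems [10, 11], but its analysis uses descent of an objective. Its linear rate for saddle point problems with non-vanishing gradients requires strongly convex sets [12]. Entropy-regularized extragradient methods converge linearly at a fixed temperature $\tau$, with an iteration count proportional to $1/\tau$ [13]. Mirror-prox in the $\ell_1$ geometry [14] carries a factor $\log n$. We know of no published dimension-free linear rate for general monotone bang-bang problems.

We prove three results under the Lipschitz and margin conditions $(A_1)$ and $(A_2)$ below. Let $K=L/\sigma$.

1. When $d_2$ is given its own step length, the error for (2) is halved every $O(K^3)$ iterations, down to the tolerance allowed in $(A_2)$. With zero tolerance, a problem on $[0,1]^n$ is solved exactly in $O(K^3\log n)$ iterations (Theorem 1).
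2. With the same freedom, $d_1$ needs $\Omega(\sqrt n)$ iterations on an instance with $K=1$. So does $d_2$ with the step (4) (Theorem 2).
3. An entropic method along $d_2$ replaces $K^3$ by $K$. For (1), with dual growth constant $\mu$ and a matching dual parameter, the factor is $K+(\sigma\mu)^{-1/2}$ (Theorem 3).

The algorithm in Theorem 1 is not new: it is Korpelevich's method [15] with an acceptance test of Nemirovski's type [14]. Using the feasible set to lengthen the correction goes back at least to Ref. 16. The entropic method builds on dual extrapolation [17] and on Ref. 13, and its local norm estimate is in the spirit of Ref. 18. A quadratic bound on entropic bias like Lemma 1(ii) is known in semidiscrete transport [19]. Our contribution is to show that the certified steps along $d_2$ grow in inverse proportion to the error, and that those along $d_1$ need not.

## PRELIMINARIES

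Integrals, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $\pi$. Thus $\|x\|_1=\frac1n\sum_i|x_i|$ on $\mathbb R^n$. The Euclidean norm of $\mathbb R^m$ is $|\cdot|$. Pointwise statements hold almost everywhere.

For (2), fix a solution $x^*$ and put $g=f(x^*)$.

For (1), put $f=\nabla\theta$ and scale the constraints so that $|Ax|\le\|x\|_1$; then $\|A^{\mathrm T}\lambda\|_\infty\le|\lambda|$. Let $\Lambda=\mathbb R^m$ for equalities and $\Lambda=\mathbb R^m_+$ for inequalities. For $w=(x,\lambda)\in\mathscr W=\mathscr X\times\Lambda$, set

$$\mathscr L(x,\lambda)=\theta(x)-\lambda^{\mathrm T}(Ax-b),\qquad F(w)=(f(x)-A^{\mathrm T}\lambda,\ Ax-b).$$

We assume that $\mathscr L$ has a saddle point $w^*=(x^*,\lambda^*)$ and put $g=f(x^*)-A^{\mathrm T}\lambda^*$.

In both cases $x^*=0$ where $g>0$, and $x^*=1$ where $g<0$. Hence

$$\Gamma(x):=\langle g,x-x^*\rangle=\int|g|\,|x-x^*|,\qquad x\in\mathscr X.$$

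We use the following assumptions.

$(A_1)$ The mapping $f:\mathscr X\to L^\infty$ is monotone, and $\|f(x)-f(y)\|_\infty\le L\|x-y\|_1$.

$(A_2)$ There are $\sigma>0$ and $\varepsilon\ge0$ such that $\pi\{|g|\le t\}\le\max\{\varepsilon,t/\sigma\}$ for all $t\ge0$.

Enlarging $L$ if necessary, we take $K=L/\sigma\ge1$.

Assumption $(A_1)$ holds for monotone integral operators with bounded kernels. With $\varepsilon=0$, $(A_2)$ is the standard structural condition of bang-bang control [20]. It holds, for instance, if $g$ is a $C^1$ function on $[0,1]$ with only simple zeros. A positive tolerance $\varepsilon$ allows some fractional coordinates. The assumption remains true when $\varepsilon$ is increased or $\sigma$ is decreased.

Let $h(x)=\int[x\log x+(1-x)\log(1-x)]\le0$.

**Lemma 1** *Let $(A_2)$ hold and $x\in\mathscr X$.*

*(i) If $\|x-x^*\|_1\ge2\varepsilon$, then $\Gamma(x)\ge\frac\sigma4\|x-x^*\|_1^2$.*

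*(ii) If $\tau>0$ and $\tau\ge\sigma\varepsilon$, then $\int e^{-|g|/\tau}\le2\tau/\sigma$ and $-\tau h(x)-\Gamma(x)\le2\tau^2/\sigma$.*

*Proof*: (i) Let $a=\|x-x^*\|_1/2$. The set $\{|g|\le\sigma a\}$ has measure at most $a$. Its complement therefore carries at least $a$ of the integral of $|x-x^*|$, so $\Gamma(x)\ge\sigma a^2$.

(ii) We have

$$\int e^{-|g|/\tau}=\int_0^\infty e^{-v}\,\pi\{|g|\le\tau v\}\,dv\le\varepsilon+\tau/\sigma.$$

The integrand of $-\tau h(x)-\Gamma(x)$, maximized pointwise over $x\in[0,1]$, equals $\tau\log(1+e^{-|g|/\tau})\le\tau e^{-|g|/\tau}$. □

We next recall the contraction inequality for (2). For $x\in\mathscr X$, $d\in\{d_1,d_2\}$ and $t\ge0$, put

$$q(t)=\min_{v\in\mathscr X}\{\|v-x\|^2+2t\langle d,v-\tilde x\rangle\}.$$

The minimum is attained at $x^+=P_{\mathscr X}[x-td]$. We call $t$ *admissible* if $q(t)\ge0$. Since $q$ is concave and $q(0)=0$, the admissible steps form an interval containing $0$.

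**Lemma 2** *For every $v\in\mathscr X$,*

$$\|x^+-v\|^2\le\|x-v\|^2-q(t)-2t\langle f(\tilde x),\tilde x-v\rangle.\tag{5}$$

*A nonnegative step (4) is admissible for both directions. With that step, (5) also holds for the unprojected update $x^+=x-td_1$ if the term $q(t)$ is omitted; here $x$ may be any point at which $f$ is defined.*

*Proof*: The projection in (3) gives

$$\langle d_2,v-\tilde x\rangle\ge\langle d_1,v-\tilde x\rangle,\quad\forall v\in\mathscr X.\tag{6}$$

By strong convexity, $\|v-x\|^2+2t\langle d,v-\tilde x\rangle\ge q(t)+\|v-x^+\|^2$. With (6), this proves (5).

By (6) again, $q(t)$ is at least the unconstrained minimum for $d_1$. That minimum is $2t\langle d_1,x-\tilde x\rangle-t^2\|d_1\|^2$, which is nonnegative under (4). It is attained at $x-td_1$, so the same argument gives the last claim. □

The rule (4) thus replaces $q(t)$ by a lower bound that ignores the box. The next method uses $q(t)$ itself.

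## THE LONG-STEP METHOD AND ITS LINEAR CONVERGENCE

**Algorithm 1** (for problem (2))

Step 1: Initialization. Choose $x^0\in\mathscr X$ and $\beta_{-1}>0$. Set $k=0$ and $\beta=2\beta_{-1}$.

Step 2: Prediction step. Compute $\tilde x=P_{\mathscr X}[x^k-\beta f(x^k)]$.

Step 3: Correction step. Compute $x^+=P_{\mathscr X}[x^k-\beta d_2]$, where $d_2=f(\tilde x)$.

Step 4: Test. If $q(\beta)<\frac12\|x^k-\tilde x\|^2$, halve $\beta$. Otherwise set $(\beta_k,\tilde x^k,x^{k+1})=(\beta,\tilde x,x^+)$, double $\beta$ and increase $k$. Go to Step 2.

Write $\rho_k=\|x^k-x^*\|\le1$. By (5) and monotonicity,

$$\rho_{k+1}^2\le\rho_k^2-\tfrac12\|x^k-\tilde x^k\|^2-2\beta_k\Gamma(\tilde x^k).\tag{7}$$

**Remark 1** Taking $v=x^+$ in (6) and using $(A_1)$, we get

$$q(\beta)\ge\|x^k-\tilde x\|^2+\|x^+-\tilde x\|^2-2\beta L\|x^k-\tilde x\|_1\|x^+-\tilde x\|_1.$$

Suppose that $x^k$, $\tilde x$ and $x^+$ agree outside a set of measure at most $a$. By the Cauchy–Schwarz inequality, the trial is then accepted whenever $\beta\le1/(2La)$. The choice $a=1$ is always valid, so the backtracking terminates.

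Put $S_1=\Omega$, and $S_a=\{|g|\le\sigma a\}$ for $0<a<1$. We say that $x^k$ is *at level* $a$ if

$$x^k=x^*\ \text{outside}\ S_a\qquad\text{and}\qquad\rho_k^2\le a/(12K)^2.$$

The following lemma is where the non-vanishing of $d_2$ is used.

**Lemma 3** *Let $(A_1)$ and $(A_2)$ hold, and let $x^k$ be at level $a\ge\varepsilon$. Then every trial $\beta\le1/(2La)$ is accepted, $x^{k+1}$ is at level $a$, and*

$$|x^{k+1}-x^*|\le\max\{0,\ |x^k-x^*|-\beta_k\sigma a/4\}\quad\text{outside }S_{a/2}.\tag{8}$$

*Proof*: We have $\pi(S_a)\le a$. Suppose that $v\in\mathscr X$ equals $x^*$ outside $S_a$ and that $\|v-x^*\|\le3\rho_k$. Then

$$\|f(v)-g\|_\infty\le L\sqrt a\,\|v-x^*\|\le\sigma a/4.\tag{9}$$

Outside $S_{a/2}$, $f(v)$ therefore has the sign of $g$ and modulus at least $\sigma a/4$.

Taking $v=x^k$ shows that $\tilde x=x^*$ outside $S_a$, for every $\beta>0$. If $\beta\le1/(2La)$, the identity $x^*=P_{\mathscr X}[x^*-\beta g]$, used pointwise on $S_a$, gives

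$$\|\tilde x-x^*\|\le\rho_k+\beta\sqrt a\,\|f(x^k)-g\|_\infty\le\tfrac32\rho_k.$$

If $\beta$ is any accepted step, (7) gives $\|\tilde x-x^*\|\le(1+\sqrt2)\rho_k$.

In both cases (9) applies to $v=\tilde x$. Hence $x^+$ satisfies (8) with step $\beta$, and in particular $x^+=x^*$ outside $S_a$. The claims follow from Remark 1 and (7). □

**Theorem 1** *Let (2) satisfy $(A_1)$ and $(A_2)$, and put $k_0=\lceil|\log_2(L\beta_{-1})|\rceil$. There is an absolute constant $C$ such that, for every integer $j\ge1$, Algorithm 1 satisfies*

$$\|x^k-x^*\|^2\le\max\{8\varepsilon,2^{-j}\}\qquad\text{for all }k\ge k_0+CK^3j.$$

*If $\varepsilon=0$, these iterates also equal $x^*$ outside a set of measure at most $2^{-j}$. On $[0,1]^n$ with $n\ge2$, the exact solution is then found in $k_0+O(K^3\log n)$ iterations. The first $k$ iterations use $O(k+k_0)$ evaluations of $f$.*

*Proof*: Since $\rho_k$ is nonincreasing, we need only consider iterates with $\rho_k^2>8\varepsilon$. Either $\|x^k-\tilde x^k\|\ge\rho_k/2$, or

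$$\|\tilde x^k-x^*\|_1\ge\|\tilde x^k-x^*\|^2\ge\rho_k^2/4.$$

So (7) and Lemma 1(i) give

$$\rho_{k+1}^2\le\rho_k^2-\min\{\rho_k^2/8,\ \beta_k\sigma\rho_k^4/32\}.\tag{10}$$

By Remark 1, $\beta_k\ge\min\{2\beta_{k-1},1/(4L)\}$. Thus $\beta_k\ge1/(4L)$ for $k\ge k_0$, and (10) yields $\rho_{k+1}^{-2}\ge\rho_k^{-2}+1/(128K)$. Level $1$ is reached after $O(K^3)$ further iterations.

Suppose that level $a$ has been reached and that all steps from then on are at least $1/(4La)$. Lemma 3 applies, since $a\ge\rho_k^2>\varepsilon$. By (8), after $\lceil16K\rceil$ iterations the iterates equal $x^*$ outside $S_{a/2}$. While $\rho_k^2>a/(288K^2)$, (10) gives

$$\rho_{k+1}^2\le\Big(1-\frac1{128\cdot288\,K^3}\Big)\rho_k^2.$$

Level $a/2$ is therefore reached in $O(K^3)$ iterations. From then on Lemma 3 gives $\beta_k\ge\min\{2\beta_{k-1},1/(2La)\}=1/(2La)$. This closes the induction over $a=2^{-j}$.

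Finally, iteration $i$ makes $2+\log_2(\beta_{i-1}/\beta_i)$ trials. These counts telescope, and $\beta_i\ge\min\{\beta_{-1},1/(4L)\}$. □

## A LOWER BOUND FOR THE VANISHING DIRECTION

We now show that neither the direction nor the step rule can be changed back. All parameters below may be chosen with full knowledge of the solution.

For $n\ge2$, define on $\mathbb R^n$

$$f_1(x)=\frac1n-\frac1n\sum_{i\ge2}x_i,\qquad f_i(x)=1+\frac{x_1}n\quad(i\ge2).\tag{11}$$

The linear part is skew-symmetric, and $x^*=0$ is a solution with $g=(1/n,1,\dots,1)$. Assumptions $(A_1)$ and $(A_2)$ hold with $L=\sigma=1$ and $\varepsilon=0$. The solution is unique, since monotonicity forces $\Gamma=0$ at any solution.

**Theorem 2** *Apply either of the following schemes to (11), with $x^0=(\frac12,0,\dots,0)$ and arbitrary prediction steps $\beta_k>0$:*

*(a) $x^{k+1}=P_{\mathscr X}[x^k-t_kd_1]$, with arbitrary admissible steps $t_k$;*

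*(b) $x^{k+1}=x^k-t_kd_1$ for all $k$, or $x^{k+1}=P_{\mathscr X}[x^k-t_kd_2]$ for all $k$, with steps (4) and arbitrary $\gamma_k\in[0,2]$.*

*Then $\|x^k-x^*\|^2\ge1/(16n)$ for all $k\le\sqrt{n-1}/24$.*

*Proof*: Put $\delta=1/n$, $p=1-\delta$ and $\eta=\sqrt{\delta/p}=(n-1)^{-1/2}$. By symmetry, all iterates have the form $(z,y,\dots,y)$, which we write as $(z,y)$. Then

$$f=(\delta-py,\ 1+\delta z),\qquad\|(z,y)\|^2=\delta z^2+py^2.$$

It suffices to prove that $z^k\ge\frac14$ when $k\eta\le1/24$.

With $x-\tilde x=(e_z,e_y)\ne0$, we have

$$d_1=(d_z,d_y)=(e_z/\beta+pe_y,\ e_y/\beta-\delta e_z).$$

Thus $\langle d_1,x-\tilde x\rangle=\|x-\tilde x\|^2/\beta$ and $\|d_1\|^2=(\beta^{-2}+\delta p)\|x-\tilde x\|^2$. Every step (4) satisfies $0\le t\le2\beta/(1+\delta p\beta^2)$, and hence

$$t\delta\le\eta,\qquad t\beta\delta^2\le2\eta^2.\tag{12}$$

*Scheme (b).* Monotonicity, $f(x^0)\ge0$ and $\tilde x\ge0$ give

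$$\langle f(\tilde x),x^0-\tilde x\rangle\le\langle f(x^0),x^0\rangle=\delta^2/2.$$

Lemma 2 with $v=x^0$ and (12) then give $\|x^k-x^0\|^2\le k\eta\delta$. So $(z^k-\frac12)^2\le k\eta<1/16$.

*Scheme (a).* We prove by induction, for $k\eta\le1/24$, that

$$|z^k-\tfrac12|\le6k\eta,\qquad0\le y^k\le3\eta^2.$$

Assume these bounds at $(z,y)=(z^k,y^k)$, with $(k+1)\eta\le1/24$. The number $e_z$ lies between $0$ and $\beta(\delta-py)$, so $|e_z|\le2\beta\delta$. Also $0\le e_y\le y$, and so $|d_z|\le5\delta$. Moreover,

$$e_z>0\ \Longrightarrow\ y<\eta^2\ \text{ and }\ e_z\le\beta\delta.\tag{13}$$

First consider an admissible $t$ with $z-td_z\in[0,1]$ and $y-td_y\le1$. Write $\Delta=td_z=z-z^+$.

Suppose that $y-td_y\ge0$. The projection is then inactive, so $t$ is of the form (4). By (12), $|\Delta|\le5\eta$. If $e_z\le0$, then $y^+\le y$. Otherwise (12) and (13) give $y^+\le y+t\beta\delta^2\le3\eta^2$.

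Suppose that $y-td_y<0$. Then $y^+=0$, $d_y>0$, and

$$0\le q(t)=\delta(2e_z\Delta-\Delta^2)+p(y^2-2td_y\tilde y).$$

Hence $\Delta^2\le2e_z\Delta+9\eta^2$. We claim that $e_z\Delta\le2\eta|\Delta|$. This is clear if $e_z=0$, and there are three other cases.

- If $e_z>0$, then (13) and $d_y>0$ give $e_z^2\le\beta\delta e_z<e_y<\eta^2$.
- If $e_z<0$ and $\beta\le1$, then $|e_z|\le2\delta\le2\eta$.
- If $e_z<0$ and $\beta>1$, then $\tilde y=0$ and $d_z\ge(\delta-py)+py>0$, so $e_z\Delta\le0$.

Therefore $\Delta^2\le4\eta|\Delta|+9\eta^2$, which gives $|\Delta|<6\eta$.

For all the steps considered so far, $z^+\in[\frac14,\frac34]$ and $y^+\le3\eta^2<1$. If another admissible step existed, a shorter one would satisfy our two restrictions with $z^+\in\{0,1\}$ or $y^+=1$. That step would also be admissible, which is impossible. This completes the induction. □

**Remark 2** Algorithm 1 with $\beta_{-1}=1$ solves (11) exactly in $O(\log n)$ iterations, and its steps are admissible. Scheme (a) has the same predictor, the same projection and a weaker test. The exponential gap is thus due to the direction. In terms of the target error $\varepsilon$, taking $n$ of order $1/\varepsilon$ gives the lower bound $\Omega(\varepsilon^{-1/2})$.

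## THE ENTROPIC PRIMAL-DUAL METHOD AND ITS LINEAR CONVERGENCE

The direction $d_2=F(\tilde w)$ does not depend on the Euclidean form of the predictor, so it can be used in other geometries. We use this to improve the dependence on $K$ and to include linear constraints. For problem (2), all terms involving multipliers are to be deleted.

Fix $s>0$. A *state* is a triple $(\xi,\ell,\tau)\in L^\infty\times\mathbb R^m\times(0,\infty)$. It defines the function

$$\Psi(w)=\langle\xi,x\rangle+\tau h(x)+\tfrac s2|\lambda-\ell|^2,$$

whose minimizer over $\mathscr W$ is

$$\hat x=\frac1{1+e^{\xi/\tau}},\qquad\hat\lambda=P_\Lambda(\ell).$$

We call $E=\Psi-\min_{\mathscr W}\Psi$ the *excess* of the state. If $D$ is the Bregman distance of $h$, then

$$E(w)\ge\tau D(x,\hat x)+\tfrac s2|\lambda-\hat\lambda|^2,\quad\forall w\in\mathscr W.\tag{14}$$

The method keeps a state $(\xi^k,\ell^k,\tau_k)$, with minimizer $w^k$ and excess $E_k$, and an averaged multiplier $\bar\lambda^k$. An *update* of length $\alpha\in(0,\frac12]$ along $d=(d_x,d_\lambda)$ produces the state

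$$\xi=(1-\alpha)\xi^k+\alpha d_x,\quad\ \ell=(1-\alpha)\ell^k+\alpha\Big(\bar\lambda^k-\frac{d_\lambda}s\Big),\quad\ \tau^+=\Big(1-\frac\alpha4\Big)\tau_k.$$

Up to an additive constant, its excess is

$$(1-\alpha)E_k(w)+\alpha\big[\langle d,w\rangle+R_k(w)\big],\qquad R_k(w)=\tfrac34\tau_kh(x)+\tfrac s2|\lambda-\bar\lambda^k|^2.\tag{15}$$

**Algorithm 2** (for problem (1) or (2))

Step 1: Initialization. Choose $s,\tau_0>0$ and $\lambda^0\in\Lambda$. Set $\xi^0=0$, $\ell^0=\bar\lambda^0=\lambda^0$, $\alpha=\frac12$ and $k=0$.

Step 2: Prediction step. Update state $k$ along $F(w^k)$, and let $\tilde w$ be the resulting minimizer.

Step 3: Correction step. Update state $k$ along $d_2=F(\tilde w)$. Let $w^+$ and $E^+$ be the resulting minimizer and excess.

Step 4: Test. If $E^+(\tilde w)>(1-\alpha)E_k(\tilde w)$, halve $\alpha$. Otherwise adopt the state of Step 3 as state $k+1$, set $\bar\lambda^{k+1}=(1-\alpha)\bar\lambda^k+\alpha\tilde\lambda$, replace $\alpha$ by $\min\{\frac12,2\alpha\}$ and increase $k$. Go to Step 2.

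Throughout this section we assume $(A_1)$, $(A_2)$ and $\tau_0\ge\sigma$. For (2) nothing more is needed, and we put $\kappa=K$.

For (1), let $\varphi(\lambda)=\inf_{x\in\mathscr X}\mathscr L(x,\lambda)$ and $\varphi^*=\mathscr L(x^*,\lambda^*)$. We put $\kappa=K+(s\sigma)^{-1/2}$ and also assume the following.

$(A_3)$ There is $\mu>0$ such that $\varphi^*-\varphi(\lambda)\ge\mu|\lambda-\lambda^*|^2$ for all $\lambda\in\Lambda$ with $\varphi^*-\varphi(\lambda)\le8\tau_0^2/\sigma$. The parameters satisfy $s\le\mu/2$ and $\tau_0\ge\varphi^*-\varphi(\lambda^0)$.

Since $\varphi$ is concave, such a $\mu$ exists whenever the dual gap grows quadratically near $\lambda^*$.

The first lemma shows that the error follows the temperature $\tau_k$.

**Lemma 4** *If state $k$ has been reached and $\tau_k\ge\sigma\varepsilon$, then*

$$E_k(w^*)\le8\tau_k^2/\sigma,\qquad\tfrac s2|\bar\lambda^k-\lambda^*|^2\le2\tau_k^2/\sigma.$$

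*Proof*: For an accepted step, (15) and the test give

$$E_{k+1}(w)\le(1-\alpha)E_k(w)+\alpha\big[\langle F(\tilde w),w-\tilde w\rangle+R_k(w)-R_k(\tilde w)\big].\tag{16}$$

Since $h\le0$, every $w=(x,\lambda^*)$ satisfies

$$R_k(w)-R_k(\tilde w)\le-\tau_kh(\tilde x)+\tfrac s2|\bar\lambda^k-\lambda^*|^2.$$

For (1), define

$$V_k=\sup_{x\in\mathscr X}\{E_k(x,\lambda^*)+\varphi^*-\mathscr L(x,\bar\lambda^k)\}.$$

Then $V_k\ge E_k(w^*)$ and $V_k\ge\varphi^*-\varphi(\bar\lambda^k)$. By convexity, for $w=(x,\lambda^*)$,

$$\langle F(\tilde w),\tilde w-w\rangle\ge\mathscr L(\tilde x,\lambda^*)-\mathscr L(x,\tilde\lambda)\ge\Gamma(\tilde x)+\varphi^*-\mathscr L(x,\tilde\lambda).$$

As $\mathscr L$ is affine in $\lambda$, (16) and Lemma 1(ii) yield

$$V_{k+1}\le(1-\alpha)V_k+\alpha\big[2\tau_k^2/\sigma+\tfrac s2|\bar\lambda^k-\lambda^*|^2\big].\tag{17}$$

For (2), put $V_k=E_k(x^*)$. Then (17) follows in the same way from $\langle f(\tilde x),\tilde x-x^*\rangle\ge\Gamma(\tilde x)$.

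We show by induction that $V_k\le8\tau_k^2/\sigma$. At the start,

$$V_0\le\tau_0\log2+\tfrac54\big(\varphi^*-\varphi(\lambda^0)\big)\le2\tau_0\le8\tau_0^2/\sigma.$$

If the bound holds at $k$, then $(A_3)$ gives $\frac s2|\bar\lambda^k-\lambda^*|^2\le V_k/4\le2\tau_k^2/\sigma$. So (17) gives

$$V_{k+1}\le(8-4\alpha)\tau_k^2/\sigma\le8\tau_{k+1}^2/\sigma.\qquad\square$$

Define the convex function

$$N(x)=\int_{\{g\ne0\}}|x-x^*|+\pi\{g=0\}.$$

It bounds both $\|x-x^*\|_1$ and $\int x(1-x)$ from above. Where $g\ne0$, the integrand of $D(x^*,x)$ is $-\log(1-|x-x^*|)\ge|x-x^*|$. Hence Lemma 4 and (14) imply

$$N(x^k)\le9\tau_k/\sigma,\qquad|\lambda^k-\lambda^*|\le4\tau_k/\sqrt{s\sigma}.\tag{18}$$

The second derivative of $h$ at $z$ in the direction $v$ is $\int v^2/(z(1-z))$. By the Cauchy–Schwarz inequality it is at least $\|v\|_1^2/N(z)$. Taylor's formula gives

$$D(x,y)\ge\frac{\|x-y\|_1^2}{2\max\{N(x),N(y)\}}.\tag{19}$$

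Thus $h$ becomes more strongly convex near $x^*$ at the same rate as its weight $\tau_k$ decreases. This keeps the step length away from zero.

**Lemma 5** *Under the hypotheses of Lemma 4, every trial $\alpha\le1/(56\kappa)$ is accepted.*

*Proof*: Write $\tau=\tau_k$. We first show that an update along $d$ with $\|d_x-g\|_\infty\le28\kappa\tau$ has a minimizer satisfying

$$N(\hat x)\le28\tau/\sigma.\tag{20}$$

With $\vartheta=3\alpha\tau/(4\tau^+)\in[0,1]$, we have

$$\frac\xi{\tau^+}=(1-\vartheta)\frac{\xi^k}\tau+\vartheta\,\frac{4g}{3\tau}+\frac{\alpha(d_x-g)}{\tau^+}.$$

The last term has modulus at most $1$, since $\tau^+\ge\tau/2$. Where $g>0$, it follows that $\xi/\tau^+\ge\min\{\xi^k/\tau,\,g/\tau\}-1$. The case $g<0$ is symmetric. Hence

$$|\hat x-x^*|\le e\,\big(|x^k-x^*|+e^{-|g|/\tau}\big)\quad\text{on }\{g\ne0\}.$$

On $\{g=0\}$ we have $e^{-|g|/\tau}=1$. Therefore

$$N(\hat x)\le e\Big[D(x^*,x^k)+\int e^{-|g|/\tau}\Big]\le10e\,\tau/\sigma,$$

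which proves (20).

By (18) and $(A_1)$, $d=F(w^k)$ meets the condition above, so (20) holds for $\tilde x$.

To bound $\tilde\lambda$, note that it minimizes the $\lambda$-part of (15), which is $s$-strongly convex. Compare the values at $\lambda^*$ and $\tilde\lambda$. Lemma 4, (18) and $(Ax^*-b)^{\mathrm T}(\lambda^*-\tilde\lambda)\le0$ give

$$\tfrac s2|\tilde\lambda-\lambda^*|^2\le\frac{8\tau^2}\sigma+\alpha(Ax^k-b)^{\mathrm T}(\lambda^*-\tilde\lambda)\le\frac{8\tau^2}\sigma+\frac{9\alpha\tau}\sigma|\tilde\lambda-\lambda^*|.$$

Since $\alpha\le\sqrt{s\sigma}/56$, we obtain $|\tilde\lambda-\lambda^*|\le5\tau/\sqrt{s\sigma}$. So $d=F(\tilde w)$ also meets the condition, and (20) holds for $x^+$.

Now use the norm $\|w\|_\circ^2=\frac\sigma{28}\|x\|_1^2+s|\lambda|^2$, and put $X=\|\tilde w-w^k\|_\circ$ and $Y=\|\tilde w-w^+\|_\circ$. Let $\tilde E$ be the excess produced in Step 2. From (14) and (18)–(20),

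$$E_k(\tilde w)\ge\tfrac12X^2,\qquad\tilde E(w^+)\ge\tfrac14Y^2.$$

By (15), $E^+-\tilde E$ is affine with slope $\alpha(F(\tilde w)-F(w^k))$. Also $E^+(w^+)=\tilde E(\tilde w)=0$. Hence

$$E^+(\tilde w)+\tilde E(w^+)=\alpha\langle F(\tilde w)-F(w^k),\tilde w-w^+\rangle\le\alpha\Big(28K+\sqrt{\frac{28}{s\sigma}}\Big)XY\le\tfrac12XY.$$

It follows that

$$E^+(\tilde w)\le\tfrac12XY-\tfrac14Y^2\le\tfrac14X^2\le(1-\alpha)E_k(\tilde w).\qquad\square$$

**Theorem 3** *Assume $(A_1)$, $(A_2)$ and $\tau_0\ge\sigma$, and for problem (1) also $(A_3)$. As long as $\tau_k\ge\sigma\varepsilon$, Algorithm 2 is well defined and*

$$\|x^k-x^*\|_1\le\frac{9\tau_k}\sigma,\qquad|\lambda^k-\lambda^*|\le\frac{4\tau_k}{\sqrt{s\sigma}},\qquad\tau_k\le\tau_0\,e^{-k/(448\kappa)}.$$

*If $0<\varepsilon\le1$, it produces an iterate with $\|x^k-x^*\|^2\le\|x^k-x^*\|_1\le11\varepsilon$ within*

$$O\Big(\kappa\log\frac{2\tau_0}{\sigma\varepsilon}\Big)$$

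*evaluations of $F$. Here $\kappa=L/\sigma$ for (2). For (1), the choice $s=\mu/2$ gives $\kappa=L/\sigma+\sqrt{2/(\sigma\mu)}$.*

*Proof*: The first two bounds are (18). By Lemma 5, every accepted length is at least $1/(112\kappa)$, which gives the third.

Since $\tau_{k+1}\ge\frac78\tau_k$, the last $k$ with $\tau_k\ge\sigma\varepsilon$ has $9\tau_k/\sigma\le11\varepsilon$. The length is doubled at most once per iteration, so $k$ iterations make at most $2k+\log_2(56\kappa)$ trials. □

**Remark 3** Suppose that (2) satisfies $(A_1)$ and the weaker margin condition $\pi\{|g|\le t\}\le(t/\sigma_0)^\nu$, with $0<\nu<1$. Then $(A_2)$ holds for every $\varepsilon\in(0,1]$ with $\sigma=\sigma_0\varepsilon^{1/\nu-1}$. Algorithm 2 therefore needs $O(\varepsilon^{1-1/\nu}\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$, without knowing $\nu$.

## EXAMPLES

**Example 1** (The PDHG method of Ref. 4 is sublinear on this class.) On $\Omega=(0,1)$, minimize $\int(\omega-\frac12)x(\omega)\,d\omega$ subject to $\int x=\frac12$ and $x\in\mathscr X$. Here $\lambda^*=0$ and $g=\omega-\frac12$. Assumptions $(A_1)$ and $(A_2)$ hold with $L=\sigma=\frac12$ and $\varepsilon=0$. Also $\varphi^*-\varphi(\lambda)=\lambda^2/2$ for $|\lambda|\le\frac12$. So Theorem 3 gives linear convergence for suitable $s$ and $\tau_0$.

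Run the method of Ref. 4, with its fixed parameters $r,s,\gamma$, from $x^0\equiv\frac12$ and $\lambda^0=0$. By symmetry the multiplier stays at $0$, and the correction step is $\gamma/r$. Hence $x^k=P_{\mathscr X}[\frac12-(k\gamma/r)g]$, and

$$\|x^k-x^*\|^2=\frac r{12\gamma k}\qquad\text{for }k\ge r/\gamma.$$

**Example 2** (Random costs produce a margin.) On $[0,1]^n$ with $n\ge2$, let $f(x)=c+\frac1nMx$. Here $M$ is any fixed matrix with $M+M^{\mathrm T}\succeq0$ and $|M_{ij}|\le L$. Let the $c_i$ be independent, with densities at most $1/\sigma_0$, where $\sigma_0\le L$. Then, with probability at least $1-1/n$, $(A_2)$ holds at every solution with

$$\sigma=\sigma_0/24,\qquad\varepsilon=O\big(((L/\sigma_0)^2n^{-1}\log^2n)^{1/3}\big).$$

We use Maurey's sampling argument. Put $\eta=C\sigma_0((L/\sigma_0)^2n^{-1}\log^2n)^{1/3}$. We may assume $\eta\le\sigma_0$, since otherwise the claim is trivial.

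Each vector $\frac1nMx$ is a convex combination of $0$ and the columns of $M$. By Hoeffding's inequality, it lies within $\eta$ in the maximum norm of an average of $J=\lceil2(L/\eta)^2\log4n\rceil$ of these vectors. There are at most $(n+1)^J$ such averages.

Fix an average $v$ and an integer $j\ge2$. By Chernoff's bound, the number of $i$ with $|c_i+v_i|\le j\eta$ exceeds $12nj\eta/\sigma_0$ with probability at most $2^{-12nj\eta/\sigma_0}$. Since $n\eta/\sigma_0=C^3(L/\eta)^2\log^2n$, the union of these events has probability at most $1/n$ for a large absolute constant $C$.

Outside this union, the choice $j=\lfloor t/\eta\rfloor+2$ gives

$$\pi\{|g|\le t\}\le12(t+2\eta)/\sigma_0\le\max\{48\eta/\sigma_0,\ 24t/\sigma_0\}.$$

**Example 3** (The order $\log(1/\varepsilon)$ is optimal for deterministic methods that only evaluate $f$.) On $\Omega=(0,1)$, let

$$f(x)(\omega)=\omega-z+\chi(z),\qquad z=\int x,$$

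where $\chi:[0,1]\to\mathbb R$ has slopes in $[1,2]$ and a zero $z^*$. Then $x^*=\mathbf 1_{(0,z^*)}$, and $(A_1)$ and $(A_2)$ hold with $L=1$, $\sigma=\frac12$ and $\varepsilon=0$. One evaluation of $f$ reveals one value of $\chi$.

We use the classical bisection adversary. It keeps an interval $(c-r,c+r)$ containing no query, with $\chi$ fixed outside it and $\chi(c\pm r)=\pm\frac32r$. Initially $c=r=\frac12$. At each query it replaces $(c,r)$ by one of $(c\pm r/10,\ r/10)$, chosen to avoid the query. It then interpolates linearly on the two new pieces, where the slopes are $27/20$ and $27/16$.

After $k$ queries, two zeros at distance $10^{-k-1}$ remain possible. Any output has mean square error at least $10^{-k-1}/4$ for one of them.

## CONCLUSIONS

On monotone bang-bang problems satisfying $(A_1)$ and $(A_2)$, the explanation proposed in Ref. 4 is correct. The non-vanishing direction holds settled coordinates at their bounds, and this lets the certified step grow geometrically. The result is a dimension-free linear rate. Neither admissible steps along the vanishing direction nor the common step (4) can match it in the worst case.

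The upper bounds concern boxes and solutions that are bang-bang up to the target accuracy, so they do not cover singular arcs. We have not shown that the dependence on $L/\sigma$ or on $\sigma\mu$ is optimal.
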